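\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Approximations of folded stable manifolds]{Feedback from approximations of folded stable manifolds of the Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a smooth control-affine infinite-horizon problem whose linearization has a stabilizing Riccati solution. Chen proved that a good approximation of the stable manifold of the Hamilton-Jacobi-Bellman (HJB) equation yields a stabilizing, nearly optimal feedback, provided that the manifold is the graph of the gradient of a $C^2$ function. We remove this proviso by using a controller that carries a costate as an internal variable. It reduces to Chen's controller when the approximation depends on the state alone. On any compact part of the stable manifold, folds included, a small error $\delta$ that is also small relative to the distance from the equilibrium gives exponential stability. The exact trajectories are reproduced up to $O(\delta)$ and their costs up to $O(\delta^2\log(1/\delta))$, and both orders are sharp. Under growth conditions and a quadratic lower bound on the state cost, point clouds that approximate sufficiently large parts of the manifold within Hausdorff distance $\delta$ give a cost within $O(\delta^2\log(1/\delta))$ of the optimum. This holds from every point of a compact set on which the value function is finite, whether or not it is differentiable there.
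\end{abstract}
\maketitle

\section{Introduction}

The optimal trajectories of an infinite-horizon regulator problem are, under standard conditions, projections of orbits on the stable manifold $\Lambda$ of the characteristic Hamiltonian system of the HJB equation \cite{vdS,SvdS,Sak}. Points of $\Lambda$ can be generated by integrating that system backwards from the equilibrium. It is therefore natural to fit an approximation to such points and to derive a controller from it.

Chen \cite[Theorem 3.2]{Chen} justified this procedure when $\Lambda$ is the graph of $p=\nabla V$ with $V\in C^2$. His theorem says that for each $\varepsilon>0$ there are $\delta,\eta>0$ with the following property. If a neural network (NN) satisfies $|p^{NN}-p|<\delta$, and differs from the linearization of $p$ by at most $\eta|x|$ near $0$, then the closed loop decays exponentially and its trajectory and cost are within $O(\varepsilon)$ of the optimal ones. There are extensions to $H^\infty$ control \cite{CWZ} and to models learned from data \cite{CZ}. Related guarantees have been obtained for special architectures \cite{NGK}, for kernel surrogates \cite{EH}, and from HJB residuals \cite{Liu}. These works approximate the costate or the control by a continuous function of the state.

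Far from the equilibrium this representation can break down. The manifold $\Lambda$ remains smooth, but its projection to the state space may fold, and the value function may have kinks \cite{OH,Clark,HY}. Chen notes that the region in which $\Lambda$ is a graph is hard to determine \cite[Remark 2.1]{Chen}. For nonsmooth value functions, Kunisch and V\'asquez-Varas \cite{KV} obtain error bounds of $L^p$ type for smooth feedback laws. Bressan and Priuli \cite{BP} prove the existence of nearly optimal discontinuous feedbacks for problems with free terminal time. Neither result addresses what can be deduced from an approximation of $\Lambda$ as a subset of phase space.

This paper answers that question. Firstly, we prove an approximation theorem on arbitrary compact parts of $\Lambda$, using only the smoothness and hyperbolicity conditions $(C_1)$--$(C_2)$ of \cite{Chen} (Theorem \ref{t:main}). The controller integrates the costate equation and pulls the costate towards the approximation. For small errors we obtain exponential stability, a trajectory error $O(\delta)$ and a cost error $O(\delta^2\log(1/\delta))$. Chen's theorem, for his own controller, follows with these rates (Corollary \ref{c:graph}), and they cannot be improved (Proposition \ref{p:sharp}).

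Secondly, under an additional growth and coercivity condition $(C_3)$, we turn Hausdorff approximations of large enough parts of $\Lambda$ into a controller whose excess cost is $O(\delta^2\log(1/\delta))$. The bound is uniform on a compact set of initial states of finite value, kinks and conjugate points included (Theorem \ref{t:opt}). The data may contain non-optimal sheets and need not carry values or tangent planes. One discontinuous choice is made, at time zero, and some discontinuity is unavoidable in general (Proposition \ref{p:top}).

The idea of making the stable manifold attractive through a virtual input in the costate equation comes from Sassano, Mylvaganam and Astolfi \cite{SA,SMA}, who describe the manifold as a graph. At a fold, such an input has no effect on some normal direction. The main point of our proof is that attraction persists on average over time windows. Under a controllability condition and a quadratic lower bound on the state cost, the windows can be short. The gain then depends neither on the travel time to the equilibrium nor on the number of folds crossed (Proposition \ref{p:window}). In the graph case, quadratic dependence of the cost on the error reflects the classical completion of squares. In general we replace the value function in that argument by an extension of the action of $\Lambda$ to phase space.

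Section \ref{s:stable} describes the geometry of $\Lambda$. Section \ref{s:errors} states the main theorem, and Section \ref{s:alg} gives the algorithm. Section \ref{s:app} verifies the hypotheses for the two models of \cite{Chen}. The longer proofs are in the appendices.

\section{The global stable manifolds of the HJB equations}\label{s:stable}

Let $\Omega\subset\R^n$ be an open set containing $0$, and consider
\begin{equation}\label{e:system}
\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty\Big(q(x)+\frac12u^TWu\Big)dt,
\end{equation}
where $W=W^T>0$. Put $R=gW^{-1}g^T$ and
\[
H(x,p)=p^Tf-\tfrac12p^TRp+q,\qquad \ell(x,p)=q+\tfrac12p^TRp=H-p^TH_p .
\]
Thus $\ell$ is the running cost of $u=-W^{-1}g^Tp$, and the HJB equation is $H(x,\nabla V)=0$. Let $\Phi_t$ be the flow of $F=(H_p,-H_x)$ on $\Omega\times\R^n$. As in \cite{Chen}, we always assume:
\begin{enumerate}
\item[$(C_1)$] $f,g,q$ are $C^\infty$, $q\ge0$, $f(0)=0$ and $q(0)=0$.
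\item[$(C_2)$] $DF(0)$ is hyperbolic, and its stable subspace is complementary to $\{0\}\times\R^n$.
\end{enumerate}
Let $\Lambda=\{y:\Phi_ty\to0\text{ as }t\to\infty\}$. The stable manifold theorem takes the following form; see \cite{vdS,SvdS}.

\begin{theorem}\label{t:sm}
$\Lambda$ is an injectively immersed smooth $n$-manifold on which $H=0$. A neighborhood of $0$ in $\Lambda$ is the graph of $\nabla V_0$, where $V_0$ is a smooth local solution of the HJB equation with $V_0(0)=0$, and $P=D^2V_0(0)$ is the stabilizing solution of the Riccati equation. There is $\beta>0$ such that, on each compact subset of $\Lambda$, the quantities $e^{\beta t}|\Phi_ty|/|y|$ and $e^{\beta t}\|D\Phi_t(y)|_{T_y\Lambda}\|$ are bounded for $t\ge0$.
\end{theorem}

Topological notions for subsets of $\Lambda$ refer to its manifold topology. Distances are Euclidean distances in $\R^{2n}$. The \emph{action} $S(y)=\int_0^\infty\ell(\Phi_ty)\,dt\ge0$ is the cost of the orbit through $y\in\Lambda$. For a family of orbits with parameter $s$ we have $\partial_s\ell=-\partial_t(p^T\partial_sx)$. Hence
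\begin{equation}\label{e:dS}
dS=p^Tdx\quad\text{on }\Lambda .
\end{equation}
In particular $\Lambda$ is Lagrangian: $a^Tb'=b^Ta'$ for tangent vectors $(a,b)$ and $(a',b')$ at the same point. Define
\[
\sigma(y)=\min\{|a|:\ (a,b)\in T_y\Lambda,\ |a|^2+|b|^2=1\}.
\]
This function vanishes exactly where the projection of $\Lambda$ to the state space is singular. We call all such points folds, whatever their type.

\begin{definition}\label{d:patch}
A \emph{patch} is a pair $K\subset\M$ of nonempty, compact, forward invariant subsets of $\Lambda$, with constants $L\ge1$, $\tau>0$ and $\mu,\rho\in(0,1]$, such that:
\begin{enumerate}
\item[$(P_1)$] the closed $\rho$-neighborhood of $\M$ in $\R^{2n}$ lies in $\Omega\times\R^n$, and $F$ is $L$-Lipschitz on it;
\item[$(P_2)$] $\dist(y'-y,T_y\Lambda)\le|y'-y|^2/(2\rho)$ for $y,y'\in\M$;
\item[$(P_3)$] $\Phi_\tau\M\subset K$ and $\dist(K,\partial\M)\ge\rho$;
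\item[$(P_4)$] for all $y\in\M$,
\[
\int_0^\tau\sigma(\Phi_ty)^2dt\ge\mu,\qquad
\int_0^\tau\ell(\Phi_ty)\,dt\ge\mu\Big(|\Phi_\tau y|^2-\frac12|y|^2\Big).
\]
\end{enumerate}
\end{definition}

Condition $(P_2)$ is Federer's characterization of reach \cite[Theorem 4.18]{Fed}. Note that $0\in K$, and that $\rho$ may always be decreased. The definition places no restriction on the problem.

\begin{prop}\label{p:patch}
Let $O\ni0$ be an open forward invariant subset of $\Lambda$, for example $\Lambda$ itself, and let $E\subset O$ be compact. There is a patch with $E\subset K$ and $\M\subset O$. The same $\M$ satisfies $(P_1)$--$(P_3)$ for any prescribed $\tau>0$, with suitable $K\supset E$ and $\rho$.
\end{prop}

\begin{proof}
Take a continuous proper function $\omega:O\to[0,\infty)$ equal to $|y|$ near $0$, and set $\varphi(y)=\sup_{t\ge0}e^{\beta t/2}\omega(\Phi_ty)$. By Theorem \ref{t:sm}, $\varphi$ is continuous. It is proper because $\varphi\ge\omega$, and $\varphi\circ\Phi_t\le e^{-\beta t/2}\varphi$. Fix $b>\max_E\varphi$ and let
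\[
\M=\{\varphi\le b\},\qquad K=\{\varphi\le\max(\max\nolimits_E\varphi,\,e^{-\beta\tau/2}b)\}.
\]
The compact sets $K$ and $\partial\M$ are disjoint, so $(P_1)$ and $(P_3)$ hold for small $\rho$ and large $L$. The inclusion $\M\to\R^{2n}$ is a homeomorphism onto its image, so nearby points of $\M$ lie in a common chart of $\Lambda$. Taylor's formula gives $(P_2)$ for such pairs. For the remaining pairs it is trivial when $\rho$ is small.

Finally, $\sigma(\Phi_ty)\to\sigma(0)>0$ and $|\Phi_ty|/|y|\to0$ uniformly on $\M$. Hence $(P_4)$ holds if $\tau$ is chosen large.
\end{proof}

In this proof $\tau$ is of the order of the travel time to the equilibrium. For controllable problems a short window suffices, as the next result shows. It is proved in Appendix \ref{a:aux}.

\begin{prop}\label{p:window}
Let $\M\subset\Lambda$ be compact and forward invariant, and suppose that $(P_1)$ holds. Let $0<\tau\le1/(4L)$, $h=\tau/(2n+1)$ and $\gamma\in(0,1]$. Assume that $q\ge\gamma|x|^2$ and $\ell\ge\gamma|\ell_x|^2$ on $\M$. Assume also that along each orbit in $\M$, with $\A=\partial_xH_p$,
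\begin{equation}\label{e:gram}
\int_0^h\psi^TR\psi\,dt\ge\gamma\max_{[0,h]}|\psi|^2\quad\text{whenever }\dot\psi=-\A^T\psi .
\end{equation}
Then $(P_4)$ holds with $\mu=h\gamma^2/(108^2(n+1)^4)$.
\end{prop}

Inequality \eqref{e:gram} is a lower bound on the controllability Gramian of the linearized system. The condition $\ell\ge\gamma|\ell_x|^2$ holds on any compact set for small $\gamma$, because $\ell$ is smooth and nonnegative.

Let $V(x_0)=\inf_uJ$ be the value function. To compare with $V$ when $\Lambda$ is not a graph, we use one further condition.
\begin{enumerate}
\item[$(C_3)$] $\Omega=\R^n$, and $x^Tf(x)\le k|x|^2$, $|g(x)|\le k(1+|x|)$, $q(x)\ge|x|^2/k$ for some $k>0$.
\end{enumerate}

\begin{prop}\label{p:lift}
Assume $(C_1)$--$(C_3)$, and let $\Psi\subset\{V<\infty\}$ be compact. Then $V$ is upper semicontinuous on $\Psi$. Moreover, there is a compact set $E_\Psi\subset\Lambda$ that contains, for each $x_0\in\Psi$, a point $(x_0,p_0)$ with $S(x_0,p_0)=V(x_0)$.
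\end{prop}

This is a variant of results in \cite{Sak}. We need the compactness of $E_\Psi$, so a proof is included in Appendix \ref{a:aux}.

\section{Asymptotic analysis of the closed-loop system across folds}\label{s:errors}

Fix a patch, and let
\[
U=\{\bar z+w:\ \bar z\in\operatorname{int}\M,\ w\perp T_{\bar z}\Lambda,\ |w|<\rho/2\}.
\]
For $z=\bar z+w\in U$ and $y\in\M$, condition $(P_2)$ gives $2w^T(y-\bar z)\le\frac12|y-\bar z|^2$. Hence
\begin{equation}\label{e:near}
|z-y|^2\ge|w|^2+\tfrac12|y-\bar z|^2 ,
\end{equation}
and $\bar z$ is the unique point of $\M$ nearest to $z$. The set $U$ is open (see Appendix \ref{a:main}). We write
\[
z=(x,\lambda),\qquad \bar z=(\bar x,\bar p),\qquad w=(\xi,\pi).
\]

The approximation is a map $p^{NN}(x,\lambda)$ with values in $\R^n$; network parameters are suppressed. The variable $\lambda$ is an internal costate, which records the sheet of $\Lambda$ being followed. With a gain $\kappa>0$, the controller is
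\begin{equation}\label{e:closed}
u=-W^{-1}g(x)^Tp^{NN}(x,\lambda),\qquad
\dot\lambda=-H_x(x,\lambda)+\kappa\big(p^{NN}(x,\lambda)-\lambda\big).
\end{equation}
If $p^{NN}$ does not depend on $\lambda$, then $u$ is exactly the feedback of \cite{Chen}.

We take $p^{NN}$ to be continuous on $U$ or, more generally, upper semicontinuous with nonempty compact convex values. In the latter case, conditions on $p^{NN}(z)$ refer to all its values, and the same measurable selection is used in both parts of \eqref{e:closed}. The closed loop is affine in $p^{NN}$. Its solutions therefore exist and can be continued until they leave every compact subset of $U$ \cite[\S7]{Fil}.

Two constants of the exact problem enter the estimates. With $\chi(t)=\max_{y\in\M}\|D\Phi_t(y)|_{T_y\Lambda}\|$, they are
\[
\Theta=1+\sup_{y\in\M\setminus\{0\}}\frac{S(y)}{|y|^2},\qquad
\Gamma=\sup_{t\ge0}\chi(t)+\int_0^\infty\chi(t)\,dt .
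\]
Both are finite by Theorem \ref{t:sm}. Our main result is proved in Appendix \ref{a:main}.

\begin{theorem}\label{t:main}
Assume $(C_1)$--$(C_2)$. Fix a patch, a number $\nu\ge1$ and a gain $\kappa\ge4(2L\nu\tau+1)/\mu$. There are $c,C>0$, depending only on $L,\nu,\tau,\mu,\kappa$, with the following property. Let $0<\delta\le c\rho$, $0<\eta\le c$ and $e(z)=\min(\delta,\eta|z|)$. Suppose that for all $z\in U$
\begin{enumerate}
\item[(a)] $|p^{NN}(z)-\lambda|\le\nu|w|+e(z)$,
\item[(b)] $\pi^T(p^{NN}(z)-\lambda)\le-\frac12|\pi|^2+e(z)|w|$.
\end{enumerate}
Let $z_*=(x_*,p_*)\in K$ and $d_0=|z(0)-z_*|\le c\rho$. Then every maximal solution $z=(x,\lambda)$ of \eqref{e:system}, \eqref{e:closed} is defined and lies in $U$ for all $t\ge0$, and
\begin{align}
\dist(z(t),\M)&\le C(d_0e^{-t/\tau}+\delta),\label{e:i}\\
|z(t)|^2&\le C\Theta|z(0)|^2e^{-t/(C\Theta)},\label{e:ii}\\
|z(t)-\Phi_tz_*|&\le C\Gamma(d_0+\delta),\label{e:iii}\\
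\big|J-S(z_*)-p_*^T(x(0)-x_*)\big|&\le Cd_0^2+C\Theta\delta^2\log\Big(1+\frac{\Theta\eta^2|z(0)|^2}{\delta^2}\Big).\label{e:iv}
\end{align}
The constants $C$ and $1/c$ are bounded by a universal polynomial in $L$, $\nu$, $\kappa$, $1/\tau$, $1/\mu$ and $e^{L\nu\tau}$.
\end{theorem}

\begin{remark}
Conditions (a) and (b) hold with $\nu=1$ if $|p^{NN}(z)-\bar p|\le e(z)$. They are weaker than this: away from $\M$, the correction need only point towards $\M$ and have a controlled size. The function $z\mapsto\bar p$ extends smoothly to $\R^{2n}$. Networks with a smooth, bounded, nonconstant activation are $C^1$-dense on compact sets \cite{Hor}. After subtracting their value at $0$, we thus obtain networks satisfying (a) and (b) for any $\delta,\eta>0$.
\end{remark}

\begin{remark}
Following the Hamiltonian flow without correction and applying Gronwall's inequality would give constants exponential in the travel time. When Proposition \ref{p:window} applies, $\kappa$, $c$ and $C$ do not depend on that time. The sensitivity $\Gamma$ of the exact flow appears only in \eqref{e:iii}. The admissible error is proportional to $\rho$, for which we prove only positivity.
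\end{remark}

We next recover the theorem of \cite{Chen} with rates. There the stable manifold is the graph of the gradient of a $C^2$ stabilizing solution. Such a graph has no vertical tangent, so the solution is in fact smooth.

\begin{cor}\label{c:graph}
Suppose that an open forward invariant subset $O\ni0$ of $\Lambda$ is the graph of a smooth map $p:\Omega\to\R^n$. Let $\Psi\subset\Omega$ be compact and $\gamma_0>0$. There are $c,C>0$ such that the following holds for $0<\delta,\eta\le c$. Let $p^{NN}(x)$ be continuous, with $|p^{NN}-p|\le\delta$ on $\Omega$ and $|p^{NN}(x)-Px|\le\eta|x|$ for $|x|<\gamma_0$. Let $x^{NN}$ and $x$ solve $\dot x=f-Rp^{NN}$ and $\dot x=f-Rp$ from the same $x_0\in\Psi$, with costs $J^{NN}$ and $J$. Then for all $t\ge0$
\[
|x^{NN}(t)|\le C|x_0|e^{-ct},\qquad |x^{NN}(t)-x(t)|\le C\delta,\qquad |J^{NN}-J|\le C\delta^2\log\frac1\delta .
\]
\end{cor}

\begin{proof}
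Take a patch in $O$ such that $K$ contains the graph over $\Psi$. The matrix $B=Dp(\bar x)$ is symmetric, and $w$ is normal, so $\xi=-B\pi$. Therefore
\[
p(x)-\lambda=p(\bar x+\xi)-p(\bar x)-\pi=-(I+B^2)\pi+O(|\pi|^2).
\]
After decreasing $\rho$, the map $p(x)$ satisfies (a) and (b) with $e=0$ and some $\nu$.

Near $0$ we have $|p(x)-Px|\le k|x|^2$. Treating $|x|\le\sqrt\delta$ and $|x|>\sqrt\delta$ separately, we find $|p^{NN}-p|\le\min(\delta,\eta'|x|)$ with $\eta'=\eta+(k+1)\sqrt\delta$. So $p^{NN}$ satisfies (a) and (b) with $\eta'$ in place of $\eta$. Apply Theorem \ref{t:main} with $z(0)=z_*=(x_0,p(x_0))$, noting that $\lambda$ does not enter the state equation.
\end{proof}

\begin{prop}\label{p:sharp}
For each fixed $\eta\in(0,1]$, the orders $\delta$ and $\delta^2\log(1/\delta)$ in Theorem \ref{t:main} and Corollary \ref{c:graph} are attained as $\delta\to0$.
\end{prop}

\begin{proof}
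Take $n=1$, $f=0$, $g=W=1$ and $q=x^2/2$, so that $p(x)=x$. Let $p^{NN}(x)=x+\operatorname{sgn}(x)\min(\delta,\eta|x|)$ and $x_0=1$. For $t\le T=\log(\eta/(2\delta))$ we have $x^{NN}(t)=(1+\delta)e^{-t}-\delta\ge\delta/\eta$. Hence $x(t)-x^{NN}(t)=\delta(1-e^{-t})$ on $[0,T]$. Completing the square gives
\[
J^{NN}-J=\frac12\int_0^\infty\big(p^{NN}(x^{NN})-x^{NN}\big)^2dt\ge\frac12\delta^2T .\qedhere
\]
\end{proof}

\section{Algorithm}\label{s:alg}

We now construct $p^{NN}$ and $\lambda(0)$ from sets of points. Fix a patch, and a gain $\kappa$ as in Theorem \ref{t:main} with $\nu=1$. The data are a compact set $\N$ and a finite set $\N_0=\{(x_i,p_i)\}$ in $\R^{2n}$ with
\begin{equation}\label{e:haus}
d_H(\N,\M)\le\delta,\qquad d_H(\N_0,K)\le\delta,
\end{equation}
where $d_H$ is the Hausdorff distance and $0<\delta<\rho/4$. For example, $\N$ may consist of inexact samples from backward orbits, or it may be the image of a network that parametrizes $\M$.

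\subsection{The steps}

\emph{Step 1. Correction at the equilibrium.} With $s=\sqrt{\rho\delta}$, let
\[
\N'=\{y\in\N:|y|\ge s\}\cup\{y=(x,Px):|y|\le2s\}.
\]

\emph{Step 2. Feedback.} Let $p^{NN}(z)$ be the convex hull of the costates of the points of $\N'$ nearest to $z$, and use \eqref{e:closed}.

\emph{Step 3. Offline evaluation.} For each $(x_i,p_i)\in\N_0$, let $J_i$ be the cost of one closed-loop solution starting there.

\emph{Step 4. Initialization.} Given $x_0$, minimize $J_i+p_i^T(x_0-x_i)$ over the indices with $|x_i-x_0|\le\delta$. Set $\lambda(0)=p_i$ for a minimizing index.

\subsection{Analysis of the algorithm}

\begin{lemma}\label{l:set}
The map of Step 2 is upper semicontinuous with nonempty compact convex values. It satisfies {\rm(a)} and {\rm(b)} with $\nu=1$ and $e=16e_0$, where $e_0(z)=\min(2\delta,\sqrt{\delta/\rho}\,|z|)$.
\end{lemma}

\begin{proof}
The first assertion follows from the compactness of $\N'$. We claim that
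\begin{equation}\label{e:two}
\dist(y,\N')\le e_0(y)\ \ (y\in\M),\qquad \dist(y,\M)\le e_0(y)\ \ (y\in\N').
\end{equation}
Note that $\delta\le e_0(y)$ if $|y|\ge s$, and $|y|^2/(2\rho)\le e_0(y)$ if $|y|\le2s$. For $y\in\M$ with $|y|>2s$, a nearest point of $\N$ is retained in $\N'$. For $y\in\M$ with $|y|\le2s$, project onto $T_0\Lambda=\{(x,Px)\}$ and use $(P_2)$. For retained points of $\N$, use \eqref{e:haus}. For $y\in T_0\Lambda$ with $|y|\le2s<\rho$, follow the geodesic of $\Lambda$ from $0$ with velocity $y$ for unit time. It stays in $\M$ by $(P_3)$, and it has curvature at most $1/\rho$ by $(P_2)$. So it ends within $|y|^2/(2\rho)$ of $y$. This proves \eqref{e:two}.

Let $z\in U$, $r=|w|$ and $e_0=e_0(z)$, and let $\hat z=(\hat x,\hat p)\in\N'$ be nearest to $z$. Since $0\in\M\cap\N'$, we have $|\bar z|,|\hat z|\le2|z|$. Thus \eqref{e:two} gives $|\hat z-z|\le r+2e_0$, which implies (a). It also gives a point $y\in\M$ with $|y-\hat z|\le2e_0$. By \eqref{e:near}, $r^2+\frac12|y-\bar z|^2\le(r+4e_0)^2$. Hence $|\hat z-\bar z|\le4\sqrt{e_0r}+8e_0$, and
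\[
\pi^T(\hat p-\lambda)=-|\pi|^2+\pi^T(\hat p-\bar p)\le-\tfrac12|\pi|^2+16e_0r .
\]
Both (a) and (b) are preserved under convex combinations.
\end{proof}

\begin{theorem}\label{t:opt}
Assume $(C_1)$--$(C_3)$, and let $\Psi\subset\{V<\infty\}$ be compact. Fix any patch with $E_\Psi\subset K$; one exists by Propositions \ref{p:patch} and \ref{p:lift}. There are $\delta_0,C_1>0$, depending on the problem, the patch and $\kappa$, such that the following holds whenever \eqref{e:haus} is satisfied with $\delta\le\delta_0$. For every $x_0\in\Psi$ the algorithm is well defined, and each resulting solution satisfies
\[
|z(t)|\le C_1|z(0)|e^{-t/C_1},\qquad 0\le J-V(x_0)\le C_1\delta^2\log\frac1\delta .
\]
The solution stays within $C_1\delta$ of an exact orbit in $K$ for all $t\ge0$. Given $\varepsilon>0$, one can decrease $\delta_0$ so that $x(t)$ also stays within $\varepsilon$ of an optimal trajectory issuing from some point of $\Psi$.
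\end{theorem}

\begin{proof}
By Lemma \ref{l:set}, Theorem \ref{t:main} applies for small $\delta$. When $d_0\le2\delta$, the right side of \eqref{e:iv} is $O(\Delta)$, where $\Delta=\delta^2\log(1/\delta)$.

Choose $y_i\in K$ within $\delta$ of $(x_i,p_i)$. If $|x_i-x_0|\le\delta$, then both $(x_i,p_i)$ and $(x_0,p_i)$ are within $2\delta$ of $y_i$. The decay and tracking estimates follow from \eqref{e:ii} and \eqref{e:iii}. Apply \eqref{e:iv} to both points with $z_*=y_i$, and subtract. This shows that every solution from $(x_0,p_i)$ has cost
\begin{equation}\label{e:score}
J_i+p_i^T(x_0-x_i)+O(\Delta).
\end{equation}

Now let $(x_0,p_0)\in E_\Psi$ have action $V(x_0)$. Some $(x_j,p_j)\in\N_0$ lies within $\delta$ of it, so the index $j$ is admissible in Step 4. By \eqref{e:iv} with $z_*=(x_0,p_0)$, solutions from $(x_0,p_j)$ cost $V(x_0)+O(\Delta)$. By \eqref{e:score}, the selected index gives a cost that exceeds this by at most $O(\Delta)$.

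Suppose that the last assertion fails along a sequence with $\delta\to0$. After passing to a subsequence, $z(0)$ converges to some $y=(x',p')\in K$ with $x'\in\Psi$. By \eqref{e:iv} and upper semicontinuity,
\[
S(y)=\lim J\le\limsup V(x_0)\le V(x').
\]
So the orbit of $y$ is optimal. By \eqref{e:iii} the solutions converge to it uniformly in time, a contradiction.
\end{proof}

Step 4 is discontinuous in $x_0$. A winding argument, of the kind familiar in stabilization theory \cite{Son}, shows that discontinuity cannot be avoided.

\begin{prop}\label{p:top}
There are a problem satisfying $(C_1)$--$(C_3)$ and a compact set $\Psi\subset\{V<\infty\}$ with the following property. Every family of controlled trajectories $x(t,x_0)$ that is continuous on $[0,\infty)\times\Psi$ satisfies $J>V(x_0)+\frac12$ for some $x_0\in\Psi$. This applies in particular to the trajectories of any locally Lipschitz state feedback.
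\end{prop}

\begin{proof}
Take $\dot x=u$ in $\R^2$, $W=I$ and $q=\frac12|x|^2+N\phi$. Here $\phi\ge0$ is smooth, equals $1$ on $B_1(a)$ and vanishes outside $B_2(a)$, where $a=(4,0)$. On $\Psi=\{|x|=7\}$ we have $V\le c_1$ independently of $N$, since one can go around the support of $\phi$.

Suppose that $J\le V+\frac12$ on $\Psi$. Every arc costs at least $\int\sqrt{2q}\,|dx|$, so for large $N$ no trajectory meets $a$. Each trajectory meets $\{|x|\le\frac12\}$ before time $T=8(c_1+1)$. Its remaining cost is then at most $V(x)+\frac12\le\frac58$. Reaching $|x|=1$ and then approaching $0$ would cost at least $\frac38+\frac12$. Hence $|x(T,x_0)|<1$ for all $x_0\in\Psi$. So the circle $\Psi$, which winds around $a$, is deformed into the unit disc without meeting $a$. This is impossible.
\end{proof}

\section{Applications}\label{s:app}

\subsection{The Reaction Wheel Pendulum}
The rescaled model in \cite{Chen} has
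\[
f=(kx_2,k\sin x_1,0)^T,\qquad g=(0,-b,b)^T,\qquad q=\tfrac12|x|^2,
\]
with $k,b>0$. Its linearization is controllable, and $(C_1)$--$(C_3)$ hold. The control can realize any smooth path $x_1(t)$ with the given initial position and velocity, and $\frac d{dt}(x_2+x_3)=k\sin x_1$. By letting $x_1$ rest for suitable times where $\sin x_1=\pm1$, we can steer any state to $0$. Thus $V<\infty$, and Theorem \ref{t:opt} applies to every compact $\Psi\subset\R^3$.

We also check \eqref{e:gram}. Suppose that along an arc of a Hamiltonian orbit some $\psi\ne0$ satisfies $\dot\psi=-Df^T\psi$ and $g^T\psi=0$. Then $\psi_2=\psi_3$ is constant, $\psi_1=0$ and $\cos x_1=0$. Hence $x_1$ and $u$ are constant, $x_2=0$ and $\dot x_3=k\sin x_1$. The costate equations become
\[
\dot p_1=-x_1,\qquad \dot p_2=-kp_1,\qquad \dot p_3=-x_3 .
\]
Since $u$ is constant, $\dot p_2=\dot p_3$, so $kp_1=x_3$. Differentiating gives $\sin x_1=-x_1$, which contradicts $\cos x_1=0$.

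By compactness, \eqref{e:gram} holds uniformly for the arcs contained in a given ball. For the sets $\M$ of Proposition \ref{p:patch} and fixed $\nu$, the constants $\kappa,c,C$ of Theorem \ref{t:main} can therefore be chosen to depend only on the radius of a ball containing $\M$.

\subsection{The parabolic Allen-Cahn equation}
The discretization in \cite{Chen} has $n=N-1\ge3$ and
\[
f(X)=(D+I)X-X^3,\qquad g=I,\qquad q=|X|^2/N,\qquad R=\tfrac N2I,
\]
where $D\le0$ is a fixed multiple of the discrete Laplacian, so $\|D\|=O(N^2)$. Conditions $(C_1)$--$(C_3)$ hold and $V<\infty$. Again Theorem \ref{t:opt} applies to every compact set.

If $\M$ lies in a ball of radius $r_0$, we may take $L$ polynomial in $N$ and $r_0$, and $\tau=1/(4L)$. Proposition \ref{p:window} then applies with $\gamma=\min(1/N,Nh/4)$. For $\nu=1$, the constants $\kappa$, $C$ and $1/c$ of Theorem \ref{t:main} can thus be taken polynomial in $N$ and $r_0$. We make no such claim for $\rho$, $\Theta$, $\Gamma$ or the number of data points.

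\section{Conclusion}

With an internal costate, an approximation of the stable manifold can be used for feedback whether or not the manifold is a graph. Under $(C_1)$--$(C_2)$, small errors on a compact patch give exponential stability, with trajectory and cost errors of the sharp orders $\delta$ and $\delta^2\log(1/\delta)$. Under $(C_3)$ and on a large enough patch, Hausdorff accuracy and the Riccati solution suffice for uniform near-optimality. As in \cite{Chen}, the accuracy of the approximation is a hypothesis. We have not analyzed training, and lower bounds for $\rho$ are left open.

\appendix

\section{Proof of Theorem \ref{t:main}}\label{a:main}

Below, $C$ and the constants implicit in $O(\cdot)$ depend only on $L,\nu,\tau,\mu,\kappa$. The only exponential factors that enter them are fixed powers of $e^{L\nu\tau}$, and $\tau\le e^{L\nu\tau}$. This gives the last sentence of the theorem. Along a solution, let $\hat p(t)$ be the value of $p^{NN}$ in use, and put $v=\hat p-\lambda$, $r=|w|$ and $e=e(z)$. The closed loop is
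\begin{equation}\label{e:z}
\dot z=F(z)+(-R(x)v,\kappa v),\qquad |v|\le\nu r+e,\qquad \|R(x)\|\le L .
\end{equation}

\emph{1. Geometry of the tube.} Let $\mathrm{II}$ be the second fundamental form of $\Lambda$. Applying $(P_2)$ along geodesics gives $|\mathrm{II}(a,a)|\le|a|^2/\rho$ on $\operatorname{int}\M$. Hence the symmetric operator $A_w$ on $T_{\bar z}\Lambda$, defined by $b^TA_wa=w^T\mathrm{II}(a,b)$, has norm at most $\frac12$. Differentiating $z=\bar z+w$ gives
\begin{equation}\label{e:proj}
(I-A_w)\,d\bar z=(dz)^{\rm tan}.
\end{equation}
So $(\bar z,w)\mapsto z$ is a local diffeomorphism, and it is injective by \eqref{e:near}. Both properties persist on the closure of its domain. Thus $U$ is open, $\bar z$ is a smooth function of $z$ up to the boundary, and $|d\bar z|\le2|dz|$.

The field $F$ is tangent to $\Lambda$, so $b^TA_wF(\bar z)=w^TDF(\bar z)b$ for tangent vectors $b$. Therefore $|A_wF(\bar z)|\le Lr$. By \eqref{e:proj},
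\[
(I-A_w)(\dot{\bar z}-F(\bar z))=(\dot z-F(\bar z))^{\rm tan}+A_wF(\bar z).
\]
With \eqref{e:z}, this gives a bound that does not involve $\rho$:
\begin{equation}\label{e:drift}
|\dot z-F(\bar z)|+|\dot{\bar z}-F(\bar z)|\le C(r+e).
\end{equation}
Since $\M$ is forward invariant, Gronwall's inequality yields
\begin{equation}\label{e:win}
|\bar z(t)-\Phi_{t-s}\bar z(s)|\le C\int_s^t(r+e)\,dt'\qquad(s\le t\le s+\tau).
\end{equation}

We also need the continuity of $\sigma$. Let $y,y'\in\M$ with $0<l=|y-y'|<\dist(y,\partial\M)$, and let $a\in T_y\Lambda$ be a unit vector. The geodesic of length $l$ from $y$ in direction $a$ ends at a point $y''\in\M$ with $|y''-y-la|\le l^2/(2\rho)$. Apply $(P_2)$ at $y'$ to both $y$ and $y''$, using $|y''-y'|\le2l$. This gives $\dist(a,T_{y'}\Lambda)\le3l/\rho$. Choosing $a$ to realize $\sigma(y)$, we get $\sigma(y')\le\sigma(y)+6l/\rho$. As $\sigma\le1$,
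\begin{equation}\label{e:sig}
\sigma(y)^2\ge\sigma(y')^2-12\,|y-y'|/\rho .
\end{equation}

Finally, consider a point of the segment from $z_*$ to $z(0)$. Any nearest point of $\M$ is within $2d_0<\rho$ of $z_*$, so it is interior by $(P_3)$. The segment therefore lies in $U$. Its projection is a curve in $\M$ from $z_*$ to $\bar z(0)$ of length at most $2d_0$.

\emph{2. Attraction to $\M$.} Since $\Lambda$ is Lagrangian and $w$ is normal, $(\pi,-\xi)$ is tangent. Hence $|\pi|\ge\sigma(\bar z)r$. The vector $w$ is orthogonal to $\dot{\bar z}$ and to $F(\bar z)$, so
\[
\tfrac12\tfrac d{dt}r^2=w^T(F(z)-F(\bar z))-\xi^TRv+\kappa\pi^Tv .
\]
By (a) and (b), almost everywhere,
\begin{equation}\label{e:r}
\dot r\le\Big(2L\nu-\frac\kappa2\sigma(\bar z)^2\Big)r+(L+\kappa)e .
\end{equation}

Let $c<\vartheta\le\frac14$, and consider the largest initial time interval on which the solution exists in $U$ and $r<\vartheta\rho$. There the right side of \eqref{e:win} is at most $C\vartheta\rho$. For $t\ge\tau$ we have $\Phi_\tau\bar z(t-\tau)\in K$. For $t\le\tau$, the point $\Phi_t\bar z(0)$ is within $2e^{L\tau}d_0$ of $\Phi_tz_*\in K$. Hence $\dist(\bar z(t),K)\le C\vartheta\rho$.

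Fix $\vartheta$ so small that these bounds are at most $\rho/4$. Then \eqref{e:sig} applies with $y=\bar z(t)$ and $y'=\Phi_{t-s}\bar z(s)$. After decreasing $\vartheta$ if necessary, $(P_4)$ gives
\[
\int_s^{s+\tau}\sigma(\bar z(t))^2dt\ge\mu-C\vartheta\ge\mu/2
\]
on each window contained in the interval. The coefficient of $r$ in \eqref{e:r} is at most $2L\nu$. By the choice of $\kappa$, its integral over each such window is at most $-1$. Therefore
\begin{equation}\label{e:conv}
r(t)\le Ce^{-(t-s)/\tau}r(s)+C\int_s^te^{-(t-t')/\tau}\,e(z(t'))\,dt' .
\end{equation}
In particular $r\le C(d_0+\delta)\le\vartheta\rho/2$ if $c$ is small. So $r$ never reaches $\vartheta\rho$, and $z$ stays in a compact subset of $U$. The solution is global, and \eqref{e:i} holds. By Young's convolution inequality, \eqref{e:conv} also gives
\begin{equation}\label{e:L2}
\int_s^tr^2\le Cr(s)^2+C\int_s^te(z)^2\qquad(0\le s\le t).
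\end{equation}

\emph{3. Exponential decay.} Fix $s\ge0$, and put $y_j=\bar z(s+j\tau)$ and $b_j=\int_{s+j\tau}^{s+(j+1)\tau}(r+e)$. By \eqref{e:win}, $|\bar z|\le C(|y_j|+b_j)$ on the $j$th window. On $\Lambda$ we have $\ell=-p^TH_p$. Thus
\[
|\ell(y)-\ell(y')|\le L(|y|+|y'|)|y-y'|\quad\text{on }\M,
\]
and \eqref{e:dS} and \eqref{e:drift} give $\frac d{dt}S(\bar z)=-\ell(\bar z)+O(|\bar z|(r+e))$. Using \eqref{e:win} again, we obtain
\begin{align*}
S(y_{j+1})&\le S(y_j)-\int_0^\tau\ell(\Phi_ty_j)\,dt+C(|y_j|+b_j)b_j,\\
|y_{j+1}|^2&\le|\Phi_\tau y_j|^2+C(|y_j|+b_j)b_j .
\end{align*}
Let $G(y)=S(y)+\mu|y|^2\ge0$. The second inequality of $(P_4)$ and Young's inequality show that
\[
G(y_{j+1})\le G(y_j)-\frac\mu4|y_j|^2+Cb_j^2 .
\]
Sum over $j<N$, and use the Cauchy--Schwarz inequality, \eqref{e:L2} and $e(z)\le\eta|z|$. This gives
\[
\int_s^{s+N\tau}|z|^2\le C\big(G(y_0)+r(s)^2\big)+C\eta^2\int_s^{s+N\tau}|z|^2 .
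\]
The last term can be absorbed if $c$ is small. Since $0\in\M$, we have $r\le|z|$ and $|\bar z|\le2|z|$. Letting $N\to\infty$, we get
\[
Z(s):=\int_s^\infty|z|^2\le C\Theta|z(s)|^2=-C\Theta Z'(s).
\]
Hence $Z(t)\le C\Theta|z(0)|^2e^{-t/(C\Theta)}$. Moreover $|\dot z|\le C|z|$ by \eqref{e:drift}, so $|z(t)|^2\le CZ(t)$. This proves \eqref{e:ii}.

\emph{4. Tracking.} We use Alekseev's variation of constants formula. Differentiating $s\mapsto\Phi_{t-s}\bar z(s)$ gives
\[
\bar z(t)-\Phi_t\bar z(0)=\int_0^tD\Phi_{t-s}(\bar z(s))\big(\dot{\bar z}-F(\bar z)\big)(s)\,ds .
\]
The vector $\dot{\bar z}-F(\bar z)$ is tangent to $\Lambda$, and its norm is at most $C(d_0+\delta)$. The integral is therefore bounded by $C\Gamma(d_0+\delta)$. The curve at the end of Step 1 gives $|\Phi_t\bar z(0)-\Phi_tz_*|\le2\Gamma d_0$. Together with \eqref{e:i} and $\Gamma\ge1$, this proves \eqref{e:iii}.

\emph{5. The cost.} Extend the action to $U$ by $\Sigma(z)=S(\bar z)+\bar p^T\xi$. By \eqref{e:dS},
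\begin{equation}\label{e:dSig}
d\Sigma=\bar p^Tdx+\xi^Td\bar p .
\end{equation}
The running cost is $\ell(x,\hat p)$, and $\dot x=f-R\hat p$. Completing the square gives $\ell(x,\hat p)+\lambda^T\dot x=H(z)+\frac12v^TRv$. Since $\bar p=\lambda-\pi$,
\[
\ell(x,\hat p)+\frac d{dt}\Sigma(z)=H(z)+\frac12v^TRv-\pi^T\dot x+\xi^T\dot{\bar p}.
\]
As $H(\bar z)=0$, we have $H(z)=\xi^TH_x(\bar z)+\pi^TH_p(\bar z)+O(r^2)$. By \eqref{e:drift},
\[
\dot x=H_p(\bar z)+O(r+e),\qquad \dot{\bar p}=-H_x(\bar z)+O(r+e).
\]
The first-order terms cancel, and so
\[
\Big|\ell(x,\hat p)+\frac d{dt}\Sigma(z)\Big|\le C\big(r^2+e(z)^2\big).
\]
By \eqref{e:ii}, $\Sigma(z(t))\to0$. Integrating and using \eqref{e:L2}, we find
\[
|J-\Sigma(z(0))|\le Cd_0^2+C\int_0^\infty e(z)^2dt .
\]

For $B,T>0$, the inequality $\min(a,b)\le2ab/(a+b)$ gives
\[
\int_0^\infty\min(\delta^2,Be^{-t/T})\,dt\le2T\delta^2\log(1+B/\delta^2).
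\]
By \eqref{e:ii}, $\int_0^\infty e(z)^2dt$ is therefore bounded by the last term of \eqref{e:iv}. Finally, integrate \eqref{e:dSig} along the segment from $z_*$ to $z(0)$. There $|\xi|\le d_0$, $|\bar p-p_*|\le2d_0$ and $|d\bar p|\le2|dz|$. Hence
\[
|\Sigma(z(0))-S(z_*)-p_*^T(x(0)-x_*)|\le4d_0^2 ,
\]
and \eqref{e:iv} follows. \qed

\section{Proofs of Propositions \ref{p:window} and \ref{p:lift}}\label{a:aux}

\begin{proof}[Proof of Proposition \ref{p:window}]
1. We make quantitative the use of broken Jacobi fields in the Morse index theorem \cite{Mil}. Fix $y\in\M$ and define $\varepsilon\ge0$ by $h\varepsilon^2=\int_0^\tau\sigma(\Phi_ty)^2dt$. We may assume that $\varepsilon\le1$. For $j=0,\dots,n$, choose $t_j\in[2jh,(2j+1)h]$ and a unit tangent vector $(a_j,b_j)$ at $\Phi_{t_j}y$ with $|a_j|\le\varepsilon$. Let $\zeta_j$ solve the variational equation
\[
\dot a=\A a-Rb,\qquad\dot b=-H_{xx}a-\A^Tb
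\]
with $\zeta_j(t_j)=(a_j,b_j)$. These $n+1$ solutions are tangent to $\Lambda$, so $\sum c_j\zeta_j=0$ for some $c_j$ with $\sum|c_j|=1$. The field $(a,b)(t)=\sum_{t_j\le t}c_j\zeta_j(t)$ vanishes outside $[t_0,t_n)$, and its norm is at most $e^{1/4}<2$.

Between jumps, $\frac d{dt}a^Tb=-b^TRb-a^TH_{xx}a$. Since $\Lambda$ is Lagrangian, the jump of $a^Tb$ at $t_j$ equals $c_ja_j^T(b(t_j^+)+b(t_j^-))$. Put $I=\int b^TRb\,dt$. Integrating this identity and the equation for $a$, we get
\[
I\le4\varepsilon+\tfrac14\sup|a|^2,\qquad
\sup|a|^2\le e^{1/2}\big(\varepsilon+\sqrt{L\tau I}\big)^2\le4\varepsilon+I .
\]
Hence $I\le7\varepsilon$ and $\sup|a|^2\le11\varepsilon$.

Some $|c_j|$ is at least $1/(n+1)$. So one of the one-sided limits $(a',b')$ of $(a,b)$ at $t_j$ has norm at least $1/(2n+2)$. On that side of $t_j$ there is an interval of length $h$ in $[t_0,t_n]$ without interior jumps. Let $\psi$ solve $\dot\psi=-\A^T\psi$ there, with $\psi(t_j)=b'$. Since $Lh\le1/12$, we have $|b-\psi|\le\sup|a|$. By \eqref{e:gram},
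\[
\gamma|b'|^2\le2I+2Lh\sup|a|^2\le16\varepsilon .
\]
Thus $1/(2n+2)^2\le27\varepsilon/\gamma$, which is the first inequality of $(P_4)$.

2. Along the orbit $(x,p)(t)=\Phi_ty$ we have $\dot p=-\A^Tp-\ell_x$. Put $I'=\int_0^h\ell\,dt$, and choose $t\in[0,h]$ with $|x(t)|^2\le I'/(\gamma h)$. Let $\psi$ solve the homogeneous equation with $\psi(t)=p(t)$. Then $|p-\psi|\le e^{Lh}\sqrt{hI'/\gamma}$ on $[0,h]$, and \eqref{e:gram} gives $\gamma|p(t)|^2\le4I'+I'/\gamma$. Hence
\[
|\Phi_\tau y|^2\le e^{1/2}|\Phi_ty|^2\le4I'/(\gamma^2h),
\]
which implies the second inequality of $(P_4)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lift}]
By $(C_3)$, every controlled trajectory satisfies
\[
\frac d{dt}\log(1+|x|^2)\le k'\Big(q+\frac12u^TWu\Big)
\]
for a constant $k'$. So trajectories are bounded in terms of their initial point and their cost, and they stay near $0$ when both are small. A trajectory of finite cost lies in $L^2$, and therefore tends to $0$.

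Near $0$, the running cost plus $\frac d{dt}V_0(x)$ is nonnegative, and it vanishes for $u=-W^{-1}g^T\nabla V_0$. It follows that $V=V_0$ on some ball $B_{2b}$, and that this feedback is optimal there. Every trajectory of finite cost enters $B_b$. By continuous dependence on the initial point, $V$ is upper semicontinuous where it is finite. In particular $V<c_1$ on $\Psi$ for some $c_1$.

Choose $b'>0$ so that the local optimal trajectories from $\bar B_{b'}$ stay in $\bar B_b$. A trajectory of cost less than $c_1$ meets $\bar B_{b'}$ before time $T=kc_1/b'^2$. Replacing its tail by the local optimal trajectory does not increase the cost. Thus, for $x_0\in\Psi$,
\[
V(x_0)=\inf\Big\{\int_0^T\Big(q+\frac12u^TWu\Big)dt+V_0(x(T)):\ |x(T)|\le b\Big\}.
\]
The infimum is attained. Indeed, along a subsequence of a minimizing sequence the controls converge weakly in $L^2$ and the states converge uniformly, and the cost is lower semicontinuous.

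The expression in braces is at least $V(x_0)$ whenever $|x(T)|<2b$. So the minimizer is a local minimizer with free endpoint. The maximum principle then gives a costate with $p(T)=\nabla V_0(x(T))$ and $u=-W^{-1}g^Tp$. Hence $(x_0,p(0))\in\Lambda$, and its action is $V(x_0)$.

The adjoint equation is affine in $p$, with coefficients bounded in $L^1(0,T)$ uniformly for $x_0\in\Psi$. All these orbits therefore stay in one closed ball of $\R^{2n}$ on $[0,T]$. Let $E_\Psi$ be the set of points whose orbit stays in that ball on $[0,T]$ and lies at time $T$ in the graph of $\nabla V_0$ over $\bar B_b$. This set is compact in $\R^{2n}$, and $\Phi_T$ maps it into the local stable manifold. It is therefore compact in $\Lambda$.
\end{proof}

\end{document}
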